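\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\leaf}{\operatorname{leaf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Local Minima in Polynomial Dimension:\\ One Pass Is Optimal for Nonconvex Pointwise and Pairwise Learning}
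\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex learning, with pointwise or pairwise losses, aims at an approximate local minimum of the population risk: a model where the gradient has norm at most $\epsilon$ and the Hessian has no eigenvalue below $-\sqrt\epsilon$. Streaming methods find one from $\tO(\epsilon^{-3})$ examples, whereas $\tO(\epsilon^{-2})$ examples suffice to test a given model. Both bounds are polylogarithmic in the dimension. It is natural to hope that reusing the data closes this gap. In this paper we prove that it cannot. Already in dimension polynomial in $1/\epsilon$, every learner needs $\widetilde\Omega(\epsilon^{-3})$ examples, even if it sees each sampled loss in full and has unlimited computation. The first three derivatives of every individual loss in our construction are bounded by one. The proof combines a search problem in which each step uses up a batch of examples with a smooth risk whose local minima all encode solutions of that problem. We complement the lower bound with a one-pass algorithm that buffers a single example and reaches curvature tolerance $\epsilon$ from $\tO(\epsilon^{-3})$ examples. This determines the sample complexity, up to logarithmic factors, for every curvature tolerance between $\epsilon$ and $\sqrt\epsilon$.
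\end{abstract}

\section{Introduction}
AUC maximization, metric learning and minimum error entropy regression evaluate a model $\bw\in\R^d$ on two examples at a time. In such pairwise learning problems we receive $n$ independent examples from an unknown distribution $\rho$, and wish to make the population risk $F(\bw)=\E_{z,z'\sim\rho}[f(\bw;z,z')]$ small. Pointwise learning is the special case $f(\bw;z,z')=(\ell(\bw;z)+\ell(\bw;z'))/2$.

A basic question is how much accuracy is lost by processing the examples as a stream. For convex losses, \citet{yang} showed that nothing is lost in the worst case. Pairing each example with its predecessor already attains the optimal rate $\cO(n^{-1/2})$, which answered a question of \citet{kar}. For smooth nonconvex losses, they obtained a population gradient norm of $\cO(n^{-1/4})$ in the online setting and proposed variance reduction as a next step. Variance reduction gives $\tO(n^{-1/3})$, and it can avoid saddle points at the same rate \citep{spider,arjevani2}.

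Whether this rate is \emph{statistically} optimal is a different matter. The matching lower bounds \citep{arjevani,arjevani2} count evaluations of derivatives. They do not constrain a learner that stores its $n$ examples and computes with them for as long as it likes, such as regularized empirical risk minimization or SGD with arbitrarily many passes. For these learners, the best published lower bound that we know of is $\Omega(n^{-1/2})$ \citep{foster,arora}. Uniform convergence attains that rate only at the price of a factor $\sqrt d$ \citep{mei}. This leaves room for a learner that finds local minima at rate $n^{-1/2}\operatorname{polylog}(n,d)$.

In this paper we show that no such learner exists. Our contributions are as follows.
\begin{itemize}[leftmargin=5mm]
\item We prove that every learner needs $\widetilde\Omega(\epsilon^{-3})$ examples to find a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt\epsilon I$. The bound holds in dimension $d=\epsilon^{-\cO(1)}$, for losses that are individually Lipschitz, smooth and Hessian-Lipschitz. The control of the dimension is essential. Even constant accuracy requires $\Omega(\log d)$ examples, so a lower bound in exponential dimension would say nothing about the dependence on $\epsilon$.
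\item We introduce a way to make the local minima of a smooth risk record their dependence on the training data. A chain of logarithmic length magnifies this dependence, and a soft minimum keeps the later links of the chain from disturbing the earlier ones. The construction needs only polynomially many coordinates.
\item We give a one-pass algorithm for pairwise learning that attains $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\epsilon I$ from $\tO(\epsilon^{-3})$ examples. Thus a buffer of size one remains statistically optimal, up to logarithms, when convexity is dropped.
\end{itemize}

Section~\ref{sec:related} gives examples and discusses earlier work. Section~\ref{sec:alg} describes the setting and the algorithm. Section~\ref{sec:main} states the bounds and the two results behind the lower bound, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Motivating Examples and Related Work}\label{sec:related}
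\subsection{Motivating Examples}
For bounded inputs, the following losses on examples $z=(x,y)$ satisfy our assumptions after division by a constant.

\smallskip\noindent\textbf{AUC maximization.} With the sigmoid $s(t)=1/(1+e^{-t})$, the loss $(1-s(\bw^\top(x-x')))^2\,\mathbb I_{[y=1,y'=-1]}$ is a bounded nonconvex surrogate for the ranking error. It appears in the experiments of \citet{yang}.

\smallskip\noindent\textbf{Minimum error entropy.} A linear predictor and a Gaussian window lead to the nonconvex loss $1-\exp(-(y-y'-\bw^\top(x-x'))^2)$.

\smallskip\noindent\textbf{Metric learning.} A matrix $\bw$ defines the similarity $\exp(-\|\bw(x-x')\|^2)$, which can be fitted to $\mathbb I_{[y=y']}$ with the square loss. Here $\bw=0$ is stationary for every distribution. A small gradient alone is therefore no evidence of learning, and one must also control the Hessian.

\smallskip
Structure of this kind can yield faster rates \citep{fss}. Our lower bound shows that some structure is needed, because bounds on derivatives alone do not suffice.

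\subsection{Related Work}
The notion of approximate local minimum that we use comes from \citet{np}; see \citet{ge} for its role in learning. SPIDER \citep{spider} reaches gradient tolerance $\epsilon$ and curvature tolerance $\gamma$ with $\tO(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ stochastic gradients. The oracle lower bounds of \citep{arjevani,arjevani2} build on the chain construction of \citet{carmon}. Recently, \citet{chen} obtained matching bounds for second-order stationarity when sampled losses may be retained and evaluated again, and \citet{zhang} treated retained samples in zeroth-order optimization. These results charge for every evaluation, whereas we charge only for examples.

\citet{foster} separated these two measures and showed that $\widetilde\Theta(\epsilon^{-2})$ examples are necessary and sufficient for convex losses. For nonconvex losses, generalization has been studied through uniform convergence \citep{mei,fss} and through stability \citep{hrs,yang,lei}. Our lower bound limits what either approach can prove under our assumptions with polylogarithmic dependence on $d$. The dimension of hard instances has also been a central issue in the convex theory \citep{ssss,feldman,ssk}. The lower bounds in those papers concern particular algorithms.

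Our proof borrows from adaptive data analysis. The idea of tracing the examples behind an accurate answer, and then making them useless, is due to \citet{hu} and \citet{su15}. It rests on fingerprinting \citep{buv}, and we use Beta priors as in \citet{su17}. Tracing has been applied to convex learning in \citep{attias}. In \citep{hu,su15} the adversary holds secret information. We have no such adversary, since the learner can inspect all future questions in advance. This difficulty is studied by \citet{elder} and \citet{nst}. Finally, we confine the gradient noise to one stage of a chain as in \citep{arjevani}, and our embedding uses Fourier features \citep{rr}.

\section{A One-Pass Algorithm for Pairwise Learning}\label{sec:alg}
Derivatives are taken with respect to $\bw$, and $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. We normalize all regularity constants to one.

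\begin{assumption}\label{ass}
The loss $f:\R^d\times\Z\times\Z\to\R_+$ and the distribution $\rho$ satisfy the following.
\begin{enumerate}[label=(\textbf{A\arabic*}),leftmargin=*]
\item For all $z,z'$, the function $f(\cdot;z,z')$ is three times continuously differentiable, and $\|\nabla^kf(\bw;z,z')\|\le1$ for all $\bw$ and $k=1,2,3$.
\item $F(0)-\inf F\le1$.
\end{enumerate}
\end{assumption}

\begin{definition}
A point $\bw$ is an \emph{$(\epsilon,\gamma)$-local minimum} if $\|\nabla F(\bw)\|\le\epsilon$ and $\nabla^2F(\bw)\succeq-\gamma I$. A \emph{learner} is any randomized map from $\Z^n$ to $\R^d$. It may depend on $f$, but not on $\rho$.
\end{definition}

Algorithm~\ref{alg} keeps reference points $\bp_0,\dots,\bp_N$, with $\bp_j$ within distance $2^{-j}$ of the current model. It reads the stream as disjoint consecutive pairs $(z_1,z_2),(z_3,z_4),\dots$ and discards each pair after use. Write $\mathsf Df=(\nabla f,\nabla^2f)$, with the convention $\mathsf Df(\bp_{-1};z,z')=0$. The parameters are
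\[
N=\lceil\log_2(20/\epsilon)\rceil,\qquad \alpha=\frac{\epsilon}{20(N+1)},\qquad \iota=\log\frac{10^6d}{\epsilon^3},\qquad n_j=\Big\lceil\frac{128\,\iota}{4^j\alpha^2}\Big\rceil .
\]
The operation $\textsc{Reset}(j)$ does three things:
\begin{itemize}[leftmargin=5mm,itemsep=0pt]
\item it sets $\bp_j=\dots=\bp_N=\bw$;
\item it sets $(g_j,H_j)$ to the average of $\mathsf Df(\bp_j;z,z')-\mathsf Df(\bp_{j-1};z,z')$ over the next $n_j$ pairs;
\item it sets $(g_k,H_k)=0$ for $k>j$.
\end{itemize}

\begin{algorithm}[ht]
\caption{One-Pass Descent for Nonconvex Pairwise Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tolerance $\epsilon\in(0,1]$
\STATE \textbf{Initialize:} $\bw=0$, and call $\textsc{Reset}(0)$
\LOOP
\STATE Put $g=\sum_jg_j$ and $H=\sum_jH_j$
\IF{$\|g\|>\epsilon/2$}
\STATE $\mathbf s=-g/\|g\|$
\ELSIF{$\lambda_{\min}(H)<-\epsilon/2$}
\STATE Let $\mathbf s$ be a unit eigenvector for $\lambda_{\min}(H)$, with a fair random sign
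\ELSE
\STATE \textbf{Output} $\bw$ and stop
\ENDIF
\STATE $\bw\leftarrow\bw+(\epsilon/10)\mathbf s$
\STATE If $\|\bw-\bp_j\|>2^{-j}$ for some $j$, call $\textsc{Reset}(j)$ for the smallest such $j$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
The ingredients of Algorithm~\ref{alg} are known: nested reference points \citep{snvrg}, differences of sampled gradients and Hessians \citep{spider,srvrc}, and curvature steps with a random sign \citep{neon}. Its role here is to show that the lower bound is attained under exactly the same assumptions. It stores $d\times d$ matrices, and we claim no improvement over the evaluation counts of \citep{chen}.
\end{remark}

\section{Sample Complexity Analysis}\label{sec:main}
\subsection{Lower and Upper Bounds}
Our main result is the following. The proofs for this subsection are in Appendix~\ref{app:main}.

\begin{theorem}[Lower Bound]\label{thm:lower}
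There are absolute constants $C_0,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there are a dimension $d\le\epsilon^{-C_0}$, a finite set $\Z$, a loss $f$, and a prior over distributions $\rho$, all satisfying Assumption~\ref{ass}, such that every learner with
\[
n\le\frac{\epsilon^{-3}}{\log^{C_0}(1/\epsilon)}
\]
examples returns an $(\epsilon,\sqrt\epsilon)$-local minimum with probability at most $1/10$. The loss has the form $f(\bw;z,z')=(\ell(\bw;z)+\ell(\bw;z'))/2$, so the bound also holds for pointwise learning.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumption~\ref{ass} hold. With probability at least $9/10$, Algorithm~\ref{alg} returns an $(\epsilon,\epsilon)$-local minimum after reading $\cO\big(\epsilon^{-3}\log^3(2/\epsilon)\log(2d/\epsilon)\big)$ examples.
\end{theorem}

\begin{remark}
Adding unused coordinates extends Theorem~\ref{thm:lower} to all $d\ge\epsilon^{-C_0}$. For such $d$ and every $\gamma\in[\epsilon,\sqrt\epsilon]$, the sample complexity of finding an $(\epsilon,\gamma)$-local minimum is therefore $\epsilon^{-3}$, up to factors polylogarithmic in $d$ and $1/\epsilon$. Some polynomial growth of $d$ is needed for this conclusion, since empirical gradients and Hessians converge uniformly at rate $\tO(\sqrt{d/n})$ on balls of polynomial radius \citep{mei}.
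\end{remark}

The next statement explains why the dimension matters in Theorem~\ref{thm:lower}. It adapts the example of \citet{ssss}.

\begin{theorem}[No Dimension-Free Guarantee]\label{thm:logd}
There is an absolute constant $c>0$ such that, for every $d$, there are a loss and a prior satisfying Assumption~\ref{ass} under which every learner with $n$ examples returns a $(c,c)$-local minimum with probability at most $2^n/(cd)$.
\end{theorem}

Theorem~\ref{thm:lower} follows from a statistical result and a geometric one, which we state next.

\subsection{A Search Problem That Uses Up Examples}\label{sec:tree}
Fix an absolute constant $r\in(0,e^{-30}]$ that is small enough for Lemma~\ref{lem:tube}. Let $\sigma$ be a sufficiently large power of two, and put
\[
T=\sigma,\qquad m=\sigma^{14},\qquad\beta=100\sigma^2,\qquad\delta=\frac{r}{10T^2}.
\]
On $\R^m$, and only there, we use the normalized inner product $\ip xy=\frac1m\sum_ix_iy_i$, its norm $\|x\|$, and $\|x\|_1=\frac1m\sum_i|x_i|$.

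\smallskip\noindent\textbf{The tree.} Consider a rooted tree of depth $T$, and let $V_t$ be the set of nodes at depth $t$. The children of an internal node $v$ are the triples $(v,x,s)$ with $x\in\{\pm1\}^m$ and $s\in\mathcal S:=\delta\mathbb Z\cap[r,2]$. A \emph{table} $y$ assigns a vector $y_v\in\R^m$ to each internal node. The error of a node on a table is
\[
\err(\mathrm{root};y)=0,\qquad\err((v,x,s);y)=\err(v;y)+|\ip x{y_v}-s| .
\]
Thus each edge names a sign vector and predicts its correlation with $y_v$. The prediction must be at least $r$.

\smallskip\noindent\textbf{The prior.} Let $\pi$ be the law on $[-\sigma,\sigma]^m$ whose coordinates are independent, with density proportional to $(1-y^2/\sigma^2)^{\beta-1}$. Let
\[
\G=\{y\in\R^m:\ \|y\|\le1,\ \|y\|_1\ge8r\}.
\]
The hidden table $\nu$ has independent entries $\nu_v\sim\pi(\,\cdot\mid\G)$. A leaf $v$ is \emph{accurate} if $\err(v;\nu)\le3T\delta$.

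\smallskip\noindent\textbf{The examples.} Given $\nu$, draw a table $\xi$ with independent coordinates in $\{\pm\sigma\}$ and mean $\nu$. Say that it is \emph{alive} at $v$ if $\err(v;\xi)\le3T\delta$, and \emph{dead} at $v$ otherwise. The example $z$ is the censored table
\[
z_v=\xi_v\ \text{ if $\xi$ is alive at $v$},\qquad z_v=0\ \text{ otherwise}.
\]
Let $\rho_\nu$ be its law, and let $\Z$ be the finite set of tables with coordinates in $\{0,\pm\sigma\}$. Errors do not decrease along a path. By looking at the first dead node on the path to $v$, we see that
\begin{equation}\label{eq:censor}
\text{$\err(v;z)$ and $\err(v;\xi)$ are either equal or both larger than $3T\delta$.}
\end{equation}

\begin{theorem}\label{thm:search}
If $n\le r^2\sigma^3$, then every randomized algorithm that receives $n$ independent examples from $\rho_\nu$ outputs an accurate leaf with probability at most $1/10$.
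\end{theorem}

\begin{remark}
Suppose that all $k$ examples alive at $v$ agree with a prediction $s$. The posterior mean of the true correlation is then about $sk/(k+2\beta)$, which falls short of $s$ by more than the tolerance. To make up the difference, the algorithm must choose an $x$ that correlates more strongly with $\Omega(\sigma^2)$ of its examples. These examples are then dead in the whole subtree below. So $T$ steps cost $\Omega(\sigma^2T)$ examples. The algorithm may also search the tree for nodes with atypical data, and the proof in Appendix~\ref{app:search} shows that no path contains enough of them.
\end{remark}

\subsection{Encoding the Search Problem in a Smooth Risk}
The tree has exponentially many nodes. The next theorem encodes it in polynomial dimension.

\begin{theorem}\label{thm:encode}
There is an absolute constant $C_1$ such that the following holds with $\Lambda=(\log\sigma)^{C_1}$. There are a dimension $d\le\sigma^{C_1}$, a loss $\ell:\R^d\times\Z\to\R_+$ that is infinitely differentiable in $\bw$, and a map $\leaf:\R^d\to V_T$ such that, for every table $\nu$ in the support of the prior and $L(\bw)=\E_{z\sim\rho_\nu}[\ell(\bw;z)]$:
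\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|\nabla^k\ell(\bw;z)\|\le\Lambda\sigma$ for all $\bw,z$ and $k=1,2,3$, and $L(0)-\inf L\le\Lambda\sigma$;
\item if $\|\nabla L(\bw)\|\le1/\Lambda$ and $\nabla^2L(\bw)\succeq-(\sqrt\sigma/\Lambda)I$, then $\leaf(\bw)$ is accurate.
\end{enumerate}
\end{theorem}

\begin{remark}
A linear term in the loss can pull a block of $\bw$ close to $\nu_v$. The difficulty is that one example has very little influence on this block, and a smooth loss cannot react to so small a change. We therefore copy the block into $\cO(\log m)$ further blocks at doubling frequencies, and round it only after that.

Simply adding up the copying penalties would fail. Forces are also doubled on their way back along the chain, so a negligible force at its end can hold its beginning at a wrong value. We take instead a soft minimum of functions, each of which makes just one new copy. If two competing functions have different gradients, the soft minimum has strong negative curvature. At a local minimum it therefore behaves like a single function. That function has made its copy, so the next function is smaller still. This is a contradiction until the whole search is finished. The details are in Appendix~\ref{app:encode}.
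\end{remark}

\section{Conclusion}\label{sec:conclusion}
We showed that finding an approximate local minimum of a smooth population risk takes $\widetilde\Theta(\epsilon^{-3})$ examples in polynomial dimension, for both pointwise and pairwise losses. In the worst case, unlimited storage and computation gain only logarithmic factors over one pass with a buffer of size one.

Three questions remain. First, our proof uses the Hessian condition, and it does not decide whether a merely stationary point is equally hard to find in polynomial dimension. Second, we have not determined the sample complexity for curvature tolerances outside $[\epsilon,\sqrt\epsilon]$. Third, the polynomial bounding our dimension has large degree, and our examples have exponentially long descriptions. It would be valuable to find the exact dimension at which reusing data stops helping.

\appendix
\numberwithin{equation}{section}

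\section{Proof of the Search Lower Bound (Theorem \ref{thm:search})}\label{app:search}
We first check that conditioning on $\G$ changes the prior very little.

\begin{lemma}\label{lem:prior}
$\pi(\G^c)\le e^{-20m}$.
\end{lemma}
\begin{proof}
Let $y\sim\pi$ and $\mu=10y$. Each $\mu_i$ has density proportional to $(1-\mu_i^2/\beta)_+^{\beta-1}\le e^{-\mu_i^2/2}$. By Bernoulli's inequality, the normalizing integral is at least $\int_{-1}^1(1-s^2)\,ds>1$. So the density is at most $e^{-\mu_i^2/2}$, and $\E e^{\mu_i^2/4}\le4$. Markov's inequality gives
\[
\Pr(\|y\|>1)=\Pr\Big(\sum_i\mu_i^2>100m\Big)\le4^me^{-25m}.
\]
The set $\{\sum_i|\mu_i|<80rm\}$ has volume $(160rm)^m/m!\le(160er)^m$, and the density of $\mu$ is at most one. Hence $\Pr(\|y\|_1<8r)\le e^{-23m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:search}}]
Let $\xi^1,\dots,\xi^n$ be the uncensored tables. For an internal node $v$ and $A\subseteq[n]$, let $\pi_{v,A}$ be the posterior obtained from the unconditioned prior $\pi$ and the observations $(\xi_v^i)_{i\in A}$. By Beta--Bernoulli conjugacy, it is a product measure on $[-\sigma,\sigma]^m$ with mean
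\begin{equation}\label{eq:mean}
\frac1{|A|+2\beta}\sum_{i\in A}\xi^i_v .
\end{equation}
Let $A_v$ be the set of examples alive at $v$. By \eqref{eq:censor}, it is determined by the censored data at the strict ancestors of $v$. The likelihood of the censored data is therefore $\prod_v\prod_{i\in A_v}\Pr(\xi_v^i\mid\nu_v)$. It follows that the posterior of $\nu_v$, given everything the algorithm sees, is $\pi_{v,A_v}(\,\cdot\mid\G)$.

\emph{Step 1: no path has many atypical nodes.} Put $n_0=50r^2\sigma^2$. Call an internal node $v$ \emph{atypical} if one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\pi_{v,A}(\G)<1/2$ for some $A\subseteq[n]$;
\item $\sum_{i\in B}\ip x{\xi^i_v}>\beta r$ for some $x\in\{\pm1\}^m$ and some $B\subseteq[n]$ with $|B|\le n_0$.
\end{enumerate}
If $\nu_v$ were drawn from $\pi$, then $\pi_{v,A}(\G^c)$ would have mean $\pi(\G^c)$ for each fixed $A$. Conditioning on $\nu_v\in\G$ increases probabilities by a factor of at most two. By Lemma~\ref{lem:prior}, Markov's inequality and a union bound, (i) has probability at most $4\cdot2^ne^{-20m}$.

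For (ii), fix $x$, $B$ and $\nu_v\in\G$. The sum has mean at most $n_0\le\beta r/2$. It consists of at most $n_0m$ independent terms in $[-\sigma/m,\sigma/m]$. By Hoeffding's inequality, it exceeds $\beta r$ with probability at most
\[
\exp\Big(-\frac{(\beta r/2)^2m}{2n_0\sigma^2}\Big)=e^{-25m}.
\]
There are at most $2^{m+n}$ choices of $(x,B)$, and $n\le m$. So each node is atypical with probability at most $e^{-18m}$.

These events are defined through the uncensored tables, so they are independent across nodes. There are $(2^m|\mathcal S|)^T\le e^{mT}$ leaves. Except with probability $e^{mT}2^Te^{-9mT}\le1/20$, every path from the root to a leaf thus contains fewer than $T/2$ atypical nodes. Call this event $\mathcal E$.

\emph{Step 2: every path has an overestimate.} Call the edge from $v$ to $(v,x,s)$ an \emph{overestimate} if
\[
\pi_{v,A_v}(\G)\ge1/2\qquad\text{and}\qquad \E_{y\sim\pi_{v,A_v}}\ip xy\le s-7T\delta .
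\]
This property is determined by the censored data. We claim that, on $\mathcal E$, every path from the root to a leaf contains an overestimate.

Each example dies at most once along the path. Hence at most $n/n_0<T/2$ edges kill more than $n_0$ examples. So the path has an edge from $v$ to $v'=(v,x,s)$ such that $v$ is not atypical and $B=A_v\setminus A_{v'}$ has at most $n_0$ elements. Every $i\in A_{v'}$ satisfies $\ip x{\xi^i_v}\le s+3T\delta$. Put $k=|A_v|$. Using \eqref{eq:mean}, $s\ge r$ and $k+2\beta\le\beta T$, we get
\[
\E_{y\sim\pi_{v,A_v}}\ip xy\le\frac{k(s+3T\delta)+\beta r}{k+2\beta}\le s+3T\delta-\frac{\beta r}{k+2\beta}\le s+3T\delta-\frac rT=s-7T\delta .
\]
This proves the claim.

\emph{Step 3: conclusion.} Condition on the censored data and on the randomness of the algorithm, and suppose that the path to its output contains an overestimate. Let $(v,x,s)$ be the first one. If the output is accurate, then $\ip x{\nu_v}\ge s-3T\delta$. Under $\pi_{v,A_v}$, the variable $\ip xy$ has variance at most $\sigma^2/m$. By Chebyshev's inequality and $\pi_{v,A_v}(\G)\ge1/2$, the output is accurate with posterior probability at most
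\[
\frac{2\sigma^2}{m(4T\delta)^2}\le\frac1{20}.
\]
The path contains no overestimate with probability at most $\Pr(\mathcal E^c)\le1/20$. Adding the two bounds completes the proof.
\end{proof}

\section{Proof of the Encoding Theorem (Theorem \ref{thm:encode})}\label{app:encode}
In this section $C$ denotes absolute constants, and $\tO(\cdot)$ hides a fixed power of $\log\sigma$. Smooth means infinitely differentiable. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $B\ge1$, define the cap
\[
[y]_B=y-\int_0^y\psi(s/B-1)\,ds .
\]
It is smooth, nondecreasing and at most $y$. It equals $y$ for $y\le B$, and it equals a constant $[\infty]_B\in[B,2B]$ for $y\ge2B$. Its first three derivatives are bounded by $C$. Put $J=2\log_2m$ and $K=10\log_2m$.

\subsection{Three Building Blocks}
\noindent\textbf{Magnification.} By Carath\'eodory's theorem, there is a distribution $(p_g)$ on $\cO(m^8)$ points $g\in\{\pm1\}^m$ whose moments of degree at most $8$ agree with those of the uniform distribution. Let $\lambda_g(x)=m^{-1/2}\sum_ig_ix_i$. Under this distribution,
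\[
\E\lambda_g(x)^2=\|x\|^2,\qquad\E\lambda_g(x)^4\le3\|x\|^4,\qquad\E\lambda_g(x)^8\le105\|x\|^8 .
\]
Define $\varphi:\R^m\to\R^M$, where $M=\cO(m^8)$, by
\[
\varphi(x)=\big(\sqrt{p_g}\cos\lambda_g(x),\ \sqrt{p_g}\sin\lambda_g(x)\big)_g .
\]
Then $\|\varphi(x)\|=1$, and the first derivative of $\varphi$ is an isometry. By H\"older's inequality, its first four derivatives are bounded by $C$. Since $2-2\cos s\ge s^2-s^4/12$, we also have
\begin{equation}\label{eq:sep}
\|\varphi(x)-\varphi(x')\|\ge\tfrac12\|x-x'\|\qquad\text{if }\|x-x'\|\le1 .
\end{equation}
For $0\le k\le K$ and $a=(a_0,\dots,a_K)\in\R^m\times(\R^M)^K$, put
\[
\Phi_k(x)=\big(x,\varphi(2x),\dots,\varphi(2^kx)\big),\qquad D_k(a)=\min_{x\in\R^m}\|(a_0,\dots,a_k)-\Phi_k(x)\|^2 .
\]

\begin{lemma}\label{lem:tube}
If $r$ is a small enough absolute constant, then on the open set $\{D_k<r^2\}$ the minimizer $X_k(a)$ is unique and smooth. On this set, $\|\nabla^jX_k\|\le C2^{-k}$ and $\|\nabla^jD_k\|\le C$ for $j=1,2,3$.
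\end{lemma}
\begin{proof}
Let $\Psi(y)=\Phi_k(2^{-k}y)$, and write $a$ for $(a_0,\dots,a_k)$. Summing a geometric series shows that the first four derivatives of $\Psi$ are bounded by $C$. The last block gives $\|\nabla\Psi(y)u\|\ge\|u\|$ for all $u$. Moreover,
\[
\|\Psi(y)-\Psi(y')\|\ge\tfrac14\min\{\|y-y'\|,1\}.
\]
Indeed, if $\|y-y'\|\le1$, use the last block and \eqref{eq:sep}. Otherwise, either $2^{-k}\|y-y'\|\ge1/2$ and the first block suffices, or $2^{j-k}\|y-y'\|\in[1/2,1]$ for some $1\le j\le k$ and block $j$ suffices.

Minimizers of $\|a-\Psi(y)\|$ exist because the first block is coercive. If $D_k(a)<r^2$, any two of them are within distance $8r$. On the segment joining them, $\|a-\Psi(y)\|\le Cr$. There the Hessian of $y\mapsto\frac12\|a-\Psi(y)\|^2$ satisfies
\[
\nabla\Psi^\top\nabla\Psi-\ip{a-\Psi}{\nabla^2\Psi}\succeq(1-Cr)I\succeq I/2 .
\]
So the minimizer $y(a)$ is unique, and hence continuous in $a$. The implicit function theorem, applied to $\nabla\Psi(y)^\top(\Psi(y)-a)=0$, shows that it is smooth. Differentiating this identity up to three times expresses the derivatives of $y(a)$ through the inverse of the above Hessian, the residual $\Psi-a$, and the first four derivatives of $\Psi$. All of these are bounded by $C$. The claims follow from $X_k=2^{-k}y(a)$ and $\nabla D_k=2(a-\Psi(y(a)))$.
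\end{proof}

Note that $D_0=0$ and $X_0=a_0$. Directly from the definition,
\begin{equation}\label{eq:extend}
\|X_k-a_0\|^2\le D_k,\qquad D_{k+1}\le D_k+\|a_{k+1}-\varphi(2^{k+1}X_k)\|^2 .
\end{equation}

\noindent\textbf{Rounding.} We will round $X_K$ at a threshold that none of its coordinates touches, and we find this threshold by binary search. Index $2^J=m^2$ equally spaced thresholds $\tau_b\in[0,r]$ by the words $b\in\{\pm1\}^J$. Choose smooth bumps $\omega_b:\R\to[0,1]$ with disjoint supports, with $\omega_b(\tau_b)=1$, and with $|\omega_b^{(j)}|\le Cm^{2j}$ for $j\le3$. For a word $b$ of length $j\le J$, let
\[
N_b(x)=\frac{2^j}m\sum_{i=1}^m\ \sum_{b'\in\{\pm1\}^J\text{ extending }b}\omega_{b'}(x_i).
\]
These counts have three properties.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item $N_\emptyset\le1$. If $j<J$, then $N_b$ is the average of the counts of the two one-letter extensions of $b$.
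\item If $j=J$ and $N_b(x)<m$, then no coordinate of $x$ equals $\tau_b$. So $\operatorname{sign}(x-\tau_b\mathbf1)\in\{\pm1\}^m$ is locally constant.
\item The first three derivatives of $N_b\circ X_K$ are bounded by $C$. Indeed, those of $N_b$ are at most $Cm^2(m^2\sqrt m)^3\le C2^K$, and Lemma~\ref{lem:tube} applies.
\end{enumerate}

\noindent\textbf{Node labels.} The tree has $e^{\cO(mT)}$ nodes. A binary code of relative distance $1/4$ gives unit vectors $c_v$, one for each node, in dimension $\cO(mT)$ and with pairwise distances at least $1$.

\subsection{The Loss}
The model $\bw$ consists of the following blocks, which we call \emph{registers}.
\begin{itemize}[leftmargin=5mm,itemsep=0pt]
\item For $0\le t<T$: vectors $a^t_0\in\R^m$ and $a^t_1,\dots,a^t_K\in\R^M$, and digits $e^t_1,\dots,e^t_J\in\R$.
\item For $1\le t\le T$: a label $h_t$, in the space of the vectors $c_v$, and a switch $u_t\in\R$.
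\end{itemize}
We also use the constants $h_0=c_{\mathrm{root}}$ and $u_0=1$. The total dimension is $d=\sigma^{\cO(1)}$. Rescaling the blocks $a_0^t$ identifies the parameter space isometrically with standard $\R^d$. Let $\leaf(\bw)$ be a leaf whose label is nearest to $h_T$.

Put
\[
W=60(K+J+3)/r^2,\qquad Q=C_2W,\qquad U=C_3Q,\qquad\theta=\sigma^{-1/2},
\]
where $C_2$ and then $C_3$ are large enough absolute constants. Thus $W,Q,U=\cO(\log\sigma)$. We first define the terms of the loss for registers of norm less than $4$.

\smallskip\noindent\textbf{Tasks.} Fix $t<T$ and $v\in V_t$, and drop the superscript $t$. A \emph{task} is one of the following functions. For $0\le k<K$,
\[
A_k=-30k+WD_k+\|a_{k+1}-\varphi(2^{k+1}X_k)\|^2 .
\]
For a word $b$ of length $j$, where $1\le j\le J$,
\[
A_b=-30(K+j-1)+W\Big(D_K+\sum_{i<j}(e_i-b_i)^2+\psi\big(N_b(X_K)-j\big)\Big)+(e_j-b_j)^2 .
\]
For a word $b$ of length $J$ and $s\in\mathcal S$, with $x=\operatorname{sign}(X_K-\tau_b\mathbf 1)$,
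\begin{align*}
A_{b,s}=-30(K+J)+W\Big(D_K&+\sum_{i\le J}(e_i-b_i)^2+\psi\big(N_b(X_K)-J-1\big)\\
&+\psi\big(2|\ip x{z_v}-s|/\delta-1\big)\Big)+\|h_{t+1}-c_{(v,x,s)}\|^2 .
\end{align*}
A task is defined where its $D$-term is less than $r^2$ and, in the last case, $N_b(X_K)<m$. Its \emph{level} is the integer multiplying $-30$. Its last term, the \emph{pull}, is the squared distance from one register to a unit vector, and is at most $25$. In particular, $A_0$ is always defined and $A_0\le25$.

Call a task \emph{open} at a point if it is defined there and its value is less than $60$. By the choice of $W$, each term multiplied by $W$ in an open task is less than $r^2/2$. This has two consequences.

First, at most two tasks of each level are open at any point. The signs of the digits determine the letters $b_i$ in the sum, and at most two $s\in\mathcal S$ satisfy $|\ip x{z_v}-s|<\delta$.

Second, the closure of the set where a task is open lies within the set where it is defined, since $J+2<m$. There the task is smooth by (N2), and its first three derivatives are at most $CW$ by Lemma~\ref{lem:tube} and (N3). So the capped task $\widehat A=[A]_{30}$ is smooth when it is extended by $[\infty]_{30}$ where $A$ is undefined. It satisfies $|\widehat A|\le W$ and $\|\nabla\widehat A\|\le CW$, and its next two derivatives are $\tO(1)$.

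For $t=T$ there is a single task, $A_0=0$.

\smallskip\noindent\textbf{Stages.} Stage $t\in\{0,\dots,T\}$ has one \emph{off piece} $Uu_t^2$, and one \emph{on piece} for each task index:
\[
\Big[\,1200U\Big(\|h_t-c_v\|^2+\psi\big(\err(v;z)/\delta-2t\big)\Big)+U(1-u_t)^2-30U+\widehat A\,\Big]_{20U}.
\]
Here $v$ is the node of $V_t$ with $\|h_t-c_v\|<1/2$. If there is no such node, the piece equals $[\infty]_{20U}$. The expression inside the cap exceeds $40U$ whenever
\begin{equation}\label{eq:flat}
\|h_t-c_v\|\ge1/4\qquad\text{or}\qquad\err(v;z)\ge(2t+1)\delta .
\end{equation}
So all pieces are smooth, and their first three derivatives are $\tO(1)$. A stage has $\sigma^{\cO(1)}$ pieces $P_i$. Its contribution to the loss is the soft minimum
\[
S_t=-\theta\log\sum_ie^{-P_i/\theta}.
\]

\noindent\textbf{The data term.} Let $q(u)=\psi(2-3u)$ and $\chi(y)=1-\psi(10y-1)$. Put
\[
G_t=\chi\Big(\sum_{j=1}^tq(u_j)\Big)\,\chi\big(1-q(u_{t+1})\big),\qquad
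R=Q\sum_{t<T}G_t\sum_{v\in V_t}\chi\big(\|h_t-c_v\|^2\big)\Big(\tfrac12\|a_0^t\|^2-\ip{a_0^t}{z_v}\Big).
\]
On the support of $G_t$ we have $\sum_{j\le t}q(u_j)\le1/5$ and $q(u_{t+1})\ge4/5$. Hence the summands of $R$ have disjoint supports. Since $q\ge0$ has bounded second derivative, $q'^2\le Cq$. So $\sum_{j\le t}q(u_j)$ has gradient at most $C$ on the support of $G_t$. Its higher derivatives are diagonal and bounded. It follows that the first three derivatives of $G_t$ are at most $C$. Thus $R$ and its first three derivatives are at most $CQ\sigma$. They are at most $CQ$ if every $z_v$ is replaced by a vector of norm at most one.

\smallskip\noindent\textbf{Extension to $\R^d$.} In $S_t$ and $R$, replace each register $y$ by $(1-\psi(\|y\|^2-9))y$. This map is the identity for $\|y\|\le3$, takes values of norm less than $4$, and has its first three derivatives bounded by $C$. Let $\Omega(y)=\int_0^{\|y\|}\psi(s-2)\,ds$, and define
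\[
\ell(\bw;z)=\sum_{t=0}^TS_t+R+\Lambda_0\sum_{\text{registers }y}\Omega(y)+\text{const}.
\]
The constant makes $\ell$ nonnegative. We choose $\Lambda_0=\tO(1)$ to exceed, by at least one, the norm of the partial gradient of $\sum_tS_t+\E R$ with respect to any one register, uniformly over the tables involved. Since $\nabla\Omega(y)$ is a nonnegative multiple of $y$ and vanishes for $\|y\|\le2$,
\begin{equation}\label{eq:wall}
\ip{\nabla\Omega(y)}{y-c}\ge0\qquad\text{whenever }\|c\|\le1 .
\end{equation}

\subsection{Regularity}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:encode}(a)}]
Let $p_i\propto e^{-P_i/\theta}$ be the weights of the pieces of stage $t$, and let $\Sigma_t$ be the covariance matrix of $\nabla P_i$ under these weights. Then
\begin{equation}\label{eq:soft}
\nabla S_t=\sum_ip_i\nabla P_i,\qquad\nabla^2S_t=\sum_ip_i\nabla^2P_i-\Sigma_t/\theta .
\end{equation}
Differentiating once more, we find $\|\nabla^kS_t\|=\tO(\theta^{1-k})$ for $k=1,2,3$.

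Stages of the same parity involve disjoint registers, and so do the terms $\Omega(y)$. Therefore $\sum_tS_t+\Lambda_0\sum_y\Omega(y)$ has gradient $\tO(\sqrt T)$, and second and third derivatives $\tO(\theta^{-2})=\tO(\sigma)$. Together with the bound on $R$, this gives $\|\nabla^k\ell\|=\tO(\sigma)$. Finally, $|S_t|$ and $|\E R|$ are $\tO(1)$, and $\Omega\ge0=\Omega(0)$. So $L(0)-\inf L=\tO(T)=\tO(\sigma)$.
\end{proof}

To prove part (b), we compare $L$ with an idealized risk $\bar L$. It is given by the formula for $\ell$, with $z$ replaced by $\nu$ in the stages $S_t$, and with $R$ replaced by $\E R$.

\begin{lemma}\label{lem:ideal}
For all $\bw$ and $k=1,2$, we have $\|\nabla^kL(\bw)-\nabla^k\bar L(\bw)\|=\tO(1/\sigma)$.
\end{lemma}
\begin{proof}
By \eqref{eq:censor} and \eqref{eq:flat}, $S_t$ does not change if $z$ is replaced by the uncensored table $\xi$. Fix $\bw$. Near $\bw$, the function $S_t$ depends on $\xi$ only through $\err(v;\xi)$ and $\ip x{\xi_v}$, for at most one node $v$ and one sign vector $x$, both determined by $\bw$.

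These two numbers enter through additive offsets inside the caps, and the offsets are $\tO(1/\delta)$-Lipschitz functions of them. As a function of $\bw$ and its offsets, each piece has its first three derivatives bounded by $\tO(1)$. By \eqref{eq:soft}, $\nabla S_t(\bw)$ and $\nabla^2S_t(\bw)$ are therefore $\tO(\theta^{-2}/\delta)$-Lipschitz in the two numbers.

For a fixed sign vector $x$ and a fixed node $v$, we have $\E|\ip x{\xi_v-\nu_v}|\le\sigma/\sqrt m$. So each of the two numbers differs from its value at $\nu$ by at most $T\sigma/\sqrt m$ in expectation. Summing over the stages gives
\[
\tO\Big(T\cdot\frac{\theta^{-2}}\delta\cdot\frac{T\sigma}{\sqrt m}\Big)=\tO(\sigma^6/\sigma^7).\qedhere
\]
\end{proof}

\subsection{Local Minima Encode Accurate Leaves}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:encode}(b)}]
Put $\eta=1/U$. If $C_1$ and $\sigma$ are large enough, then the hypothesis and Lemma~\ref{lem:ideal} give
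\[
\|\nabla\bar L(\bw)\|\le\eta,\qquad\nabla^2\bar L(\bw)\succeq-2\eta^3\sqrt\sigma\,I .
\]
From now on, all tasks and pieces refer to $\bar L$. We have $\|\nabla\Omega(y)\|=1$ when $\|y\|\ge3$. By the choice of $\Lambda_0$, every register of $\bw$ thus has norm less than $3$. Hence the original formulas for $S_t$ and $R$ hold near $\bw$.

\emph{Step 1: each stage behaves like one piece.} By \eqref{eq:soft}, $\nabla^2\bar L\preceq\tO(1)I-\Sigma_t/\theta$ for every $t$. Hence
\[
\|\Sigma_t\|\le2\eta^3+\tO(\theta)\le3\eta^3 .
\]
In each stage, select a piece $P^t$ of smallest value at $\bw$. Call the stage on or off according to the type of this piece.

The off piece is at most $9U$. So an on piece within $1$ of the minimum is unaffected by its outer cap, and its task satisfies $\widehat A\le A_0+1\le26$. That task is open. Therefore at most $2K+2J+3$ pieces are within $1$ of the minimum. The total weight of all other pieces is at most $\sigma^{\cO(1)}e^{-\sqrt\sigma}\le1$ times the weight of $P^t$. So $P^t$ has weight at least $1/(2K+2J+4)$, and
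\[
\|\nabla P^t-\nabla S_t\|^2\le(2K+2J+4)\|\Sigma_t\|\le\eta^2 .
\]
Let $L^*$ be $\bar L$ with each $S_t$ replaced by $P^t$. A register occurs in at most two stages. Consequently,
\begin{equation}\label{eq:stat}
\|\nabla_yL^*(\bw)\|\le3\eta\qquad\text{for every register }y .
\end{equation}
If stage $t$ is on, then by \eqref{eq:flat} there is a node $v\in V_t$ with
\begin{equation}\label{eq:on}
\|h_t-c_v\|<1/4,\qquad\err(v;\nu)<(2t+1)\delta .
\end{equation}
In that case the selected task has the smallest capped value among the tasks of the stage. This value is at most $25$, so both caps in $P^t$ act as the identity near $\bw$.

By \eqref{eq:on}, it suffices to show that stage $T$ is on. Stage $0$ is on, because its piece with task $A_0$ is negative. Suppose, for a contradiction, that some stage is off. Let $t+1$ be the first such stage, and let $v$ be the node given by \eqref{eq:on} for stage $t$. We drop the superscript $t$ again.

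\emph{Step 2: $a_0$ is close to $\nu_v$.} The partial derivative of $\E R$ with respect to a switch is at most $CQ$. By \eqref{eq:wall} and \eqref{eq:stat}, $2U|u_j-1|\le CQ+3\eta$ if stage $j$ is on, and $2U|u_j|\le CQ+3\eta$ if it is off. For large $C_3$, it follows that $u_1,\dots,u_t\ge3/4$ and $u_{t+1}\le1/4$. Near $\bw$ we therefore have $G_t=1$ and
\[
\E R=Q\Big(\tfrac12\|a_0\|^2-\ip{a_0}{\E z_v}\Big).
\]
Whether an example is alive at $v$ is independent of $\xi_v$. So $\E z_v=\Pr(\text{alive at }v)\,\nu_v$. Since $\err(v;\nu)\le2T\delta$, Markov's inequality bounds the probability of being dead at $v$ by $\sigma/(\delta\sqrt m)\le r/2$. Applying \eqref{eq:wall} and \eqref{eq:stat} to $a_0$ gives $Q\|a_0-\E z_v\|\le CW+3\eta$. For large $C_2$, we conclude that
\begin{equation}\label{eq:close}
\|a_0-\nu_v\|\le r .
\end{equation}

\emph{Step 3: the selected task is complete.} Let $A$ be the selected task of stage $t$, and let $\|y-c\|^2$ be its pull. The target $c$ does not depend on the register $y$. Near $\bw$, the function $L^*$ depends on $y$ only through this pull and $\Omega(y)$. For $y=h_{t+1}$, this uses the fact that stage $t+1$ is off. By \eqref{eq:wall} and \eqref{eq:stat},
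\begin{equation}\label{eq:done}
\|y-c\|\le2\eta .
\end{equation}

\emph{Step 4: the selected task has the last level.} Suppose that it does not. We exhibit a task $A'$ of the next level in which the quantity multiplied by $W$ exceeds that in $A$ by at most $4\eta^2$. There are three cases.
\begin{itemize}[leftmargin=5mm]
\item $A=A_k$. By \eqref{eq:extend} and \eqref{eq:done}, $D_{k+1}\le D_k+4\eta^2<r^2$. If $k+1<K$, take $A'=A_{k+1}$. Otherwise, (N1) gives a one-letter word $b$ with $N_b(X_K)\le1$, and we take $A'=A_b$.
\item $A=A_b$ with $b$ of length $j<J$. Since $A$ is open, $N_b(X_K)<j+1$. By (N1), some one-letter extension $b'$ has $N_{b'}(X_K)<j+1$. So the $\psi$-term of $A'=A_{b'}$ vanishes. Its new term $(e_j-b_j)^2$ is at most $4\eta^2$.
\item $A=A_b$ with $b$ of length $J$. Again $N_b(X_K)<J+1$. Put $Y=X_K-\tau_b\mathbf1$ and $x=\operatorname{sign}Y$. By \eqref{eq:extend}, \eqref{eq:close} and $\tau_b\le r$, we have $\|Y-\nu_v\|\le3r$. Since $\nu_v\in\G$,
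\[
1\ge\ip x{\nu_v}\ge\|Y\|_1-3r\ge\|\nu_v\|_1-6r\ge2r .
\]
So some $s\in\mathcal S$ is within $\delta/2$ of $\ip x{\nu_v}$. Both $\psi$-terms of $A'=A_{b,s}$ vanish, and its new term $(e_J-b_J)^2$ is at most $4\eta^2$.
\end{itemize}
In each case $A'\le A-30+4W\eta^2+25<A$. This contradicts the minimality of $A$.

\emph{Step 5: the next stage is on.} We now know that $A=A_{b,s}$ for some $b$ and $s$. Let $v'=(v,x,s)$ be the child in its pull. Since $A$ is open, $|\ip x{\nu_v}-s|<\delta$. Together with \eqref{eq:on}, this gives $\err(v';\nu)<2(t+1)\delta$. By \eqref{eq:done}, $\|h_{t+1}-c_{v'}\|\le2\eta$. So the on piece of stage $t+1$ with task $A_0$ is at most
\[
4800U\eta^2+16U-30U+25<0 .
\]
The off piece is nonnegative, which contradicts the assumption that stage $t+1$ is off.

Hence every stage is on. By \eqref{eq:on} with $t=T$, the leaf $\leaf(\bw)$ has error less than $(2T+1)\delta\le3T\delta$ on $\nu$.
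\end{proof}

\section{Proofs of the Sample Complexity Bounds (Theorems \ref{thm:lower}--\ref{thm:logd})}\label{app:main}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $\sigma$ be the largest power of two with $\sigma\Lambda^4\le1/\epsilon$, where $\Lambda=(\log\sigma)^{C_1}$. Take the loss $\ell$ of Theorem~\ref{thm:encode}, the prior of Section~\ref{sec:tree}, and
\[
f(\bw;z,z')=\frac{\ell(\bw;z)+\ell(\bw;z')}{2\Lambda\sigma}.
\]
Then $F=L/(\Lambda\sigma)$ and $d\le\epsilon^{-C_1}$. Assumption~\ref{ass} holds by Theorem~\ref{thm:encode}(a). At an $(\epsilon,\sqrt\epsilon)$-local minimum $\bw$ of $F$,
\[
\|\nabla L(\bw)\|\le\epsilon\Lambda\sigma\le1/\Lambda,\qquad\lambda_{\min}(\nabla^2L(\bw))\ge-\sqrt\epsilon\,\Lambda\sigma\ge-\sqrt\sigma/\Lambda .
\]
So $\leaf(\bw)$ is accurate by Theorem~\ref{thm:encode}(b). The map $\leaf$ does not depend on $\nu$. By Theorem~\ref{thm:search}, a learner with $n\le r^2\sigma^3$ examples therefore succeeds with probability at most $1/10$. For small $\epsilon$ we have $\sigma\ge1/(2\epsilon\log^{4C_1}(1/\epsilon))$, and the claim follows.
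\end{proof}

For the upper bound we use the matrix Hoeffding inequality \citep{tropp}. If $Y_1,\dots,Y_k$ are independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le B$, then
\[
\Pr\Big(\Big\|\frac1k\sum_iY_i\Big\|>\alpha\Big)\le2d\exp\Big(-\frac{k\alpha^2}{8B^2}\Big).
\]
By symmetric dilation, the same bound holds for vectors in $\R^d$, with $d+1$ in place of $d$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
At the start of each iteration, $\|\bw-\bp_j\|\le2^{-j}$ for all $j$. When $\textsc{Reset}(j)$ is called with $j\ge1$, we have $\|\bw-\bp_{j-1}\|\le2^{1-j}$ by the minimality of $j$. So by (A1), the averaged vectors and matrices have norm at most $2^{1-j}$. This also holds for $j=0$. Given the past, they are independent across pairs and unbiased for the corresponding population quantities.

Call a reset \emph{bad} if $g_j$ or $H_j$ differs from its mean by more than $\alpha$. By the choice of $n_j$, this has conditional probability at most $4(d+1)e^{-\iota}$. For the analysis, stop the run after the first bad reset. Before that time, telescoping gives
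\[
\|g-\nabla F(\bw)\|,\ \|H-\nabla^2F(\bw)\|\le(N+1)\alpha+2^{-N}\le\epsilon/10 .
\]
In particular, any output produced before that time is an $(\epsilon,\epsilon)$-local minimum.

Consider the potential
\[
\Gamma=F(\bw)-\inf F+\frac\alpha2\sum_{j=0}^N\|\bw-\bp_j\|^2 .
\]
It is nonnegative and is initially at most $1$. At the start of an iteration, its last term has gradient at most $2\alpha\le\epsilon/10$ and Hessian $(\epsilon/20)I$. Put $s=\epsilon/10$. A gradient step changes $\Gamma$ by at most
\[
s\Big(-\frac{2\epsilon}5+\frac\epsilon{10}\Big)+\frac{s^2}2\Big(1+\frac\epsilon{20}\Big)\le-\frac{\epsilon^2}{50}.
\]
In a curvature step, the linear term has mean zero. So the expected change is at most
\[
\frac{s^2}2\Big(-\frac{2\epsilon}5+\frac\epsilon{20}\Big)+\frac{s^3}6\le-\frac{\epsilon^3}{1000}.
\]
A call to $\textsc{Reset}(j)$ inside the loop decreases $\Gamma$ further, by at least $\alpha4^{-j}/2$.

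It follows that the stopped run takes at most $1000\epsilon^{-3}$ steps in expectation. Likewise, the sum of $4^{-j}$ over its resets inside the loop has expectation at most $2/\alpha$. A bad reset thus occurs with probability at most $1001\epsilon^{-3}\cdot4(d+1)e^{-\iota}\le1/100$. By Markov's inequality, the sum is at most $40/\alpha$ with probability at least $19/20$. Since $n_j\le129\,\iota\,4^{-j}/\alpha^2$, with probability at least $9/10$ the algorithm returns an $(\epsilon,\epsilon)$-local minimum after reading $\cO(\iota/\alpha^3)$ examples. This is the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:logd}}]
Let $\Z=\{0,1\}^d$ and $o=\bw/\sqrt{1+\|\bw\|^2}$, and define
\[
\ell(\bw;z)=\sqrt{1+\|\bw\|^2}+\sum_{j=1}^d(4z_j-2)o_j^2+2 .
\]
This loss is nonnegative, and its first three derivatives are bounded by an absolute constant $C\ge2$. Draw $i$ uniformly from $[d]$. Under $\rho_i$, let $z_i=0$ and let the other coordinates be independent fair bits. The risk is $L(\bw)=\sqrt{1+\|\bw\|^2}-2o_i^2+2$. So $f(\bw;z,z')=(\ell(\bw;z)+\ell(\bw;z'))/(2C)$ satisfies Assumption~\ref{ass}.

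We have $\nabla L=o-4o_i\nabla o_i$ with $\|\nabla o_i\|\le1$, and $\nabla^2L(0)$ has the eigenvalue $-3$. Let $c_0$ be a small absolute constant. If $\|\nabla L(\bw)\|\le c_0$ and $|o_i|\le c_0$, then $\|o\|\le5c_0$ and $\|\bw\|\le6c_0$. In that case $\lambda_{\min}(\nabla^2L(\bw))\le-2$. So every $(c_0/C,c_0/C)$-local minimum of $F$ has $|o_i|>c_0$.

For any $\bw$, at most $c_0^{-2}$ indices $j$ satisfy $|o_j|>c_0$. Also, $\rho_i^n$ is at most $2^n$ times the uniform distribution on $\Z^n$, which does not depend on $i$. Averaging over $i$ bounds the success probability by $2^n/(c_0^2d)$. Taking $c=\min\{c_0/C,c_0^2\}$ completes the proof.
\end{proof}

\end{document}
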